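# Sparse SVM in a Number of Newton Steps Independent of the Sparsity Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou's Newton method for the sparsity constrained dual SVM reaches an $\eta$-stationary point in one step from a sufficiently close point. From other points it can cycle. We give a safeguarded method that keeps the one-step property and terminates exactly on every dataset, for all $\eta$ in an explicit range. Let $m$, $n$ and $s$ be the numbers of samples, features and permitted support vectors. A starting point is computed in $O(n)$ passes over the data, up to a logarithmic factor. After that, $O(\kappa n)$ Newton steps suffice, where $\kappa$ depends only on the penalty parameters and the diameter of the data. If the sparsity level may be lowered by at most $3n+4$, then $2n+4$ Newton steps suffice, whatever the conditioning. Neither bound involves $m$ or $s$. The returned point attains at least the fraction $1-(n+2)/s'$ of the global optimum at its level $s'$, whereas computing that optimum is NP-hard already for $n=1$.

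## 1 Introduction

Given samples $x_i\in\mathbb R^n$ with labels $y_i\in\{-1,1\}$, $i\in[m]$, a support vector machine (SVM) learns a classifier $\langle w,x\rangle+b$ with $w=\sum_i\alpha_iy_ix_i$. The samples with $\alpha_i\ne0$ are the support vectors, and their number usually grows with $m$. Zhou [1] controlled it by adding the constraint $\|\alpha\|_0\le s$ to the dual problem, and solved the resulting model by a Newton method aimed at data with $m\gg n$.

The main result of that work, [1, Theorem 3.1], is local. If $z^*$ is an $\eta$-stationary point and $\eta$ lies below a threshold depending on $z^*$, then an iterate in some neighbourhood of $z^*$ is followed by $z^*$ itself. This leaves open how to reach such a neighbourhood, at what cost, and how good the resulting point is. We answer these three questions with bounds governed by $n$. The difference between $n$ and $s$ is large in practice: the biggest experiment in [1] has $n=28$ and almost $10^5$ support vectors.

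### 1.1 Selective Literature Review

For sparse problems with additional constraints, the Newton methods in [2], [3] converge locally and quadratically. Global convergence is known when sparsity is the only constraint [4], [5], and for a different, hard-margin, sparse SVM model [6]. The global iteration bounds known to us grow at least linearly with $s$. Hard thresholding pursuit takes $O(s)$ iterations under a restricted isometry condition [7]. The method in [8] takes $s$ restricted minimizations, up to logarithmic factors, and approximates the optimum at a level smaller than $s$ by a factor proportional to the condition number.

Another line of work studies the Boolean relaxation [14]. Askari, d'Aspremont and El Ghaoui [15], whose work is the closest to ours, showed that its solution can be rounded without loss if the support may grow by the rank of the data plus two. They also bounded the gap of the $\ell_0$-penalized problem. See [16] for a sharper count and [17] for constructive versions. These results concern objective values and do not produce stationary points.

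We borrow several tools. Our starting point combines the rounding of [15] with Vaidya's cutting plane method [18], [19] and the recovery of a solution from the cuts, as in [20]. The ratio test is that of Lawson and Hanson [13]. Single exchanges appear in [9]–[11], exchanges that preserve constraints in [12], and insertions and removals for an $\ell_0$ penalty in [21].

### 1.2 Methodology

Fix $C\ge c>0$ and consider the conjugate pair
$$\ell(t):=\begin{cases}Ct^2/2,&t\ge0,\\ ct^2/2,&t<0,\end{cases}\qquad h(t):=\begin{cases}t^2/(2C),&t\ge0,\\ t^2/(2c),&t<0.\end{cases}$$
With $Q:=[y_1x_1\ \cdots\ y_mx_m]$ and $2\le s\le m$, the model of [1] is
$$D_s:=\min_\alpha\Big\{D(\alpha):=\tfrac12\|Q\alpha\|^2+\sum_{i=1}^m\big(h(\alpha_i)-\alpha_i\big)\ :\ \langle y,\alpha\rangle=0,\ \|\alpha\|_0\le s\Big\}.\tag{1}$$
We measure progress by the smallest fractional number of support vectors with which the relaxation of (1) matches $D(\alpha)$. This quantity never exceeds $s$. It can be made larger than $s-n-2$ at the start, and each exchange of support vectors raises it by a fixed amount.

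### 1.3 Contributions

C1) We bound the decrease of $D$ by the increase of this progress measure (Theorem 2.2). The inequality involves neither $m$ nor $s$.

C2) We extend local one-step convergence to global exact termination in $O(\kappa n)$ Newton steps, at a point with a global approximation guarantee (Theorem 3.2). No nondegeneracy, isometry or distributional assumption is needed.

C3) With a slight tuning of the sparsity level, the bound becomes $2n+4$ (Theorem 3.3).

### 1.4 Preliminaries

Arithmetic is exact, and both labels are assumed to occur. We use the following notation.

| Notation | Description |
|---|---|
| $e_i$, $\mathbf 1$ | The $i$th unit vector and the all-ones vector. |
| $\Vert\alpha\Vert_{[k]}$ | The $k$th largest magnitude of an entry of $\alpha$. |
| $E(\alpha)$ | The diagonal matrix with entries $1/C$ where $\alpha_i\ge0$ and $1/c$ elsewhere. |
| $H(\alpha)$, $H_T(\alpha)$ | $Q^\top Q+E(\alpha)$ and its principal submatrix on $T$. |
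| $z$, $g(z)$ | $(\alpha;b)$ and $H(\alpha)\alpha-\mathbf 1+by$. |
| $u$, $t_i(u)$ | $(w;b)$ and $1-y_i(\langle w,x_i\rangle+b)$. |
| $\Delta$ | An upper bound on $\max_{i,j}\Vert x_i-x_j\Vert$. |
| $L$, $\kappa$ | $\Delta^2+2/c$ and $CL$. |

Translating all samples leaves $D$ unchanged on the hyperplane $\langle y,\alpha\rangle=0$ and only shifts $b$. We may therefore assume $x_1=0$. Note that
$$g_i(z)=h'(\alpha_i)-t_i(u)\quad\text{for }u=(Q\alpha;b).\tag{2}$$
The function $D$ is $(1/C)$-strongly convex, so it has a unique minimizer $\hat\alpha$ on the hyperplane, and $g(\hat z)=0$ for some $\hat z=(\hat\alpha;\hat b)$. Since both labels occur, $g(0;b)\neq0$ for every $b$. Hence $\hat\alpha\ne0$, and we can define
$$\delta:=\|\hat\alpha\|_{[\min\{s,\|\hat\alpha\|_0\}]}>0,\qquad \Lambda:=\ln\big(mn\kappa(1+C/\delta)\big).$$
The algorithms do not need to know $\delta$.

### 1.5 Organization

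Section 2 treats stationarity and the progress measure. Section 3 presents the algorithms and their guarantees, and Section 4 concludes. All theorems are proved in the appendix.

## 2 Optimality

### 2.1 $\eta$-Stationary Point

**Definition 2.1.** Let $\eta>0$. A point $z=(\alpha;b)$ with $S:=\operatorname{supp}(\alpha)$ is *$\eta$-stationary at level $s$* if
$$\langle y,\alpha\rangle=0,\qquad |S|\le s,\qquad g_S(z)=0,\qquad \eta\|g(z)\|_\infty\le\|\alpha\|_{[s]}.\tag{3}$$

This is the componentwise form [11, Lemma 2.2] of the definition in [1]. Such a point is a local minimizer of (1) by [1, Theorem 2.4]. If $|S|<s$, then (3) forces $g(z)=0$. In particular, $\alpha\neq0$.

We will find such a point for any prescribed $\eta<1/(2L)$. The first theorem limits how much more can be asked.

**Theorem 2.1.**

a) For all $s\ge2$, $C\ge c>0$ and $\Delta>0$, there is a dataset of diameter $\Delta$ that has no $\eta$-stationary point at level $s$ for any $\eta>1/(\Delta^2/2+1/C)$.

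b) Computing $D_s$ is NP-hard, even for $n=1$.

The ratio of the threshold in a) to $1/(2L)$ equals $4$ when $c=C$, and tends to $4$ as $\Delta\to\infty$ in general.

### 2.2 Effective Sparsity Level

For real $\rho\in[0,m]$, let $\Theta_\rho:=\{\theta\in[0,1]^m:\langle\mathbf 1,\theta\rangle=\rho\}$ and
$$\Phi_\rho(u):=\tfrac12\|w\|^2+\max_{\theta\in\Theta_\rho}\sum_i\theta_i\ell(t_i(u)),\qquad V(\rho):=\min_u\Phi_\rho(u).$$
This is the Boolean relaxation [14], [15] of (1), with the sign reversed. The minimum is attained, since $\Phi_\rho$ is coercive for $\rho>0$.

For fixed $u$, the map $\rho\mapsto\Phi_\rho(u)$ is piecewise linear, and its slope on $[k-1,k]$ is the $k$th largest loss $\ell(t_i(u))$. Hence $V$ is concave and nondecreasing. It is also continuous on $[0,m]$, because $0\le V(\rho)\le\Phi_\rho(0)=C\rho/2$. By Lemma A.1,
$$-D(\alpha)\le V(\|\alpha\|_0)\quad\text{whenever }\langle y,\alpha\rangle=0.\tag{4}$$

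**Definition 2.2.** If $\langle y,\alpha\rangle=0$ and $D(\alpha)\le0$, the *effective sparsity level* of $\alpha$ is
$$\sigma(\alpha):=\min\{\rho\in[0,m]:V(\rho)\ge-D(\alpha)\}.$$

Thus $V(\sigma(\alpha))=-D(\alpha)$ and $\sigma(\alpha)\le\|\alpha\|_0$, and $\sigma$ strictly increases as $D$ decreases.

**Theorem 2.2.** Suppose that $\langle y,\alpha\rangle=0$ and that $g(z)$ vanishes on $\operatorname{supp}(\alpha)$. Then $D(\alpha)\le0$, and every $\alpha'$ with $\langle y,\alpha'\rangle=0$ and $D(\alpha')\le D(\alpha)$ satisfies
$$D(\alpha)-D(\alpha')\le2C\,\|g(z)\|_\infty^2\,\big(\sigma(\alpha')-\sigma(\alpha)\big).\tag{5}$$

The classical inequality behind greedy methods [9] has the number of indices in $\operatorname{supp}(\alpha')\setminus\operatorname{supp}(\alpha)$ in place of $\sigma(\alpha')-\sigma(\alpha)$. That number can be $s$ even when $\alpha$ is nearly optimal.

## 3 Newton Method

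For $\alpha\ne0$ with support $T$, the *Newton point* $\mathcal N(\alpha)=(\bar\alpha;\bar b)$ is the solution of
$$\begin{bmatrix}H_T(\alpha)&y_T\\ y_T^\top&0\end{bmatrix}\begin{bmatrix}\bar\alpha_T\\ \bar b\end{bmatrix}=\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\qquad \bar\alpha_i=0\ \ (i\notin T).\tag{6}$$
It is unique because $H_T(\alpha)\succ0$. This is the full Newton step of [1] on the working set $T$. In [1], however, the working set consists of the $s$ largest entries of $|\alpha-\eta g(z)|$, and that rule needs a safeguard.

**Example 3.1.** Let $s$ be even, $m=2s$ and $\eta=1/m$, the default in [1]. Split the samples into sets $J$ and $J'$ of size $s$, each with balanced labels. Let $y_ix_i=(1,1)^\top$ on $J$ and $y_ix_i=(1,-1)^\top$ on $J'$. Take $b=0$, $\alpha_J=\mathbf 1/(2s+1/C)$ and $\alpha_{J'}=0$. Then $g_J=0$ and $g_{J'}=-\mathbf 1$, so the rule selects $J'$. The next iterate is the same point with $J$ and $J'$ interchanged. Hence [1, Algorithm 1] cycles.

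Write $\bar z=\mathcal N(\alpha)$. We say that *the signs agree* if $\bar\alpha_i\alpha_i>0$ for all $i\in T$. If they do not, we use the *reduction*
$$\alpha^+:=\alpha+\zeta(\bar\alpha-\alpha),\qquad \zeta:=\min\Big\{\frac{\alpha_i}{\alpha_i-\bar\alpha_i}:i\in T,\ \bar\alpha_i\alpha_i\le0\Big\}.\tag{7}$$
If they do, then $g_T(\bar z)=0$, and we set
$$\gamma:=\|g(\bar z)\|_\infty,\qquad \mu:=\min_{i\in T}|\bar\alpha_i|.$$
When $\gamma>0$, choose $j\notin T$ attaining $\gamma$, $i\in T$ attaining $\mu$, and any $l\in T\setminus\{i\}$. With $v_{pl}:=e_p-y_py_le_l$, define
$$A(\beta,\chi):=\bar\alpha-\beta\operatorname{sgn}(g_j(\bar z))\,v_{jl}-\chi\,\bar\alpha_i\,v_{il},\qquad\beta\ge0,\ \chi\in\{0,1\}.\tag{8}$$
This move inserts $j$ if $\beta>0$ and removes $i$ if $\chi=1$. The index $l$ restores the equality constraint.

> **Algorithm 1: Safeguarded Newton method.**
> Take $\alpha^0$ feasible for (1) with $D(\alpha^0)<0$. For $k=0,1,\dots$, compute $\bar z=\mathcal N(\alpha^k)$ and apply the first rule that fits.
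> 1. If $\bar z$ satisfies (3), return $\bar z$.
> 2. If the signs do not agree, obtain $\alpha^{k+1}$ from (7).
> 3. If $\|\alpha^k\|_0<s$, set $\alpha^{k+1}=A(\gamma/L,0)$.
> 4. Otherwise set $\alpha^{k+1}=A(\gamma/L-\mu,1)$.

### 3.1 Starting Point

If $s\le n+1$, we take $\alpha^0=(e_p+e_q)/L$ with $y_p\ne y_q$, for which $D(\alpha^0)\le-3/(2L)$. Otherwise, fix an integer $r$ with $1\le r\le s-n-1$. We use the following known result.

**Fact 3.1** (Vaidya [18]; see also [19]). Let $\mathcal B\subset\mathbb R^d$ be a box, $d\ge2$ and $0<\nu\le1/d$. Suppose an oracle answers each query $u^k\in\mathcal B$ with a vector $p^k\ne0$. There is a deterministic method that makes $O(d\ln(1/\nu))$ queries and $O(d^4\ln(1/\nu))$ further operations, after which
$$\operatorname{vol}\{v\in\mathcal B:\langle p^k,v-u^k\rangle\le0\text{ for all }k\}<\nu^d\operatorname{vol}\mathcal B.$$

Let $\mathcal B:=\{u:\|w\|_\infty\le\sqrt{2mC},\ |b|\le mC/c\}$. A *round with accuracy $\nu$* has three parts.

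**R1) Cut.** Run the method of Fact 3.1. At a query $u^k$, let $a^k_i=\ell'(t_i(u^k))$ for $r$ indices with the largest losses, and $a^k_i=0$ elsewhere. Answer with $p^k=(w^k-Qa^k;-\langle y,a^k\rangle)$, and stop early if $p^k=0$. Let $\bar u$ be a query with the smallest $\Phi_r$, and let $\tau$ be the $r$th largest loss at $\bar u$.

**R2) Combine.** Let $\mathcal A$ consist of all $a^k$ together with $0$ and $\pm ce_1$. Writing $a^\lambda:=\sum_{a\in\mathcal A}\lambda_aa$, solve
$$\min_\lambda\Big\{\tfrac12\|Qa^\lambda\|^2+\sum_{a\in\mathcal A}\lambda_a\sum_i\big(h(a_i)-a_i\big):\ \lambda\ge0,\ \langle\mathbf 1,\lambda\rangle=1,\ \langle y,a^\lambda\rangle=0\Big\}.\tag{9}$$
Put $\theta_i:=\sum_{a:\,a_i\ne0}\lambda_a$ and $\xi_i:=a^\lambda_i/\theta_i$, with $0/0:=0$.

**R3) Round.** Let $q_i:=(\xi_iy_ix_i;\ \xi_iy_i;\ h(\xi_i)-\xi_i)\in\mathbb R^{n+2}$. While more than $n+2$ entries of $\theta$ are fractional, the corresponding $q_i$ are linearly dependent. Move $\theta$ along such a dependence, in a direction that does not increase $\langle\mathbf 1,\theta\rangle$, until one more entry reaches $0$ or $1$. At the end, set $\alpha^0_i:=\theta_i\xi_i$.

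> **Algorithm 2: Starting point.**
> Set $\nu=1/(n+1)$ and repeat the following.
> 1. Perform a round with accuracy $\nu$.
> 2. Return $(\alpha^0,\tau)$ if
> $$D(\alpha^0)+\Phi_r(\bar u)<\tau.\tag{10}$$
> 3. If $\alpha^0\ne0$ and $g(\mathcal N(\alpha^0))=0$, return $\mathcal N(\alpha^0)$ as the final answer.
> 4. Replace $\nu$ by $\nu^2$.

**Theorem 3.1.** Algorithm 2 stops after $O(\ln\Lambda)$ rounds and $O(n\Lambda)$ queries in total. If it stops in line 3, it returns $\hat z$, which solves (1) globally and is $\eta$-stationary at level $s$ for all $\eta>0$. Otherwise
$$\tau>0,\quad\langle y,\alpha^0\rangle=0,\quad\|\alpha^0\|_0\le r+n+1,\quad D(\alpha^0)<0,\quad\sigma(\alpha^0)>r-1.$$

### 3.2 Complexity Analysis

- A Newton step costs $O(mn+sn^2+n^3)$ operations. System (6) is solved by the Woodbury formula, and evaluating $g$ takes one pass over the data.
- A query costs $O(mn)$. Part R3 costs $O(mn^2)$ with updated factorizations, as in [17, Lemma 2.1].
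- Algorithm 2 therefore costs $O((mn^2+n^4)\Lambda)$, including its trial Newton steps. In addition it solves $O(\ln\Lambda)$ convex quadratic programs (9), each with $O(n\Lambda)$ variables.

The factor $\Lambda$ is polynomial in the input length. Suppose that $C$, $c$, $\Delta$ and all features are multiples of $2^{-B}$ of magnitude at most $2^B$. The point $\hat u=(Q\hat\alpha;\hat b)$ solves a nonsingular system of $n+1$ normal equations with sample weights $c_i\in\{c,C\}$, and $\hat\alpha_i=c_it_i(\hat u)$. Cramer's rule then gives $\Lambda=O(n(B+\ln m))$.

### 3.3 One-Step and Global Convergence

The main result is as follows.

**Theorem 3.2.**

a) Let $z^*$ be $\eta$-stationary at level $s$, with any $\eta>0$. If an iterate of Algorithm 1 satisfies $\alpha^k_i\alpha^*_i>0$ for all $i\in\operatorname{supp}(\alpha^*)$, then the algorithm returns $z^*$ in that iteration.

b) Let $0<\eta<1/(2L)$. From every feasible $\alpha^0$ with $D(\alpha^0)<0$, Algorithm 1 returns an $\eta$-stationary point $z^*$ at level $s$, with $D(\alpha^*)\le D(\alpha^0)$, after at most
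$$1+\Big(1+\frac{8\kappa}{1-2\eta L}\Big)\big(s-\sigma(\alpha^0)\big)$$
Newton steps.

c) With the starting point of Section 3.1, $s-\sigma(\alpha^0)\le n+2$. In particular, for $\eta\le1/(4L)$ the number of Newton steps is at most
$$1+(16\kappa+1)(n+2).$$
Moreover, if $s\ge n+2$, the point returned in b) satisfies
$$D(\alpha^*)\le\min\Big\{D_{s-n-2},\ \Big(1-\frac{n+2}{s}\Big)D_s\Big\}.\tag{11}$$

Part a) is the one-step property of [1, Theorem 3.1] with an explicit region and no threshold on $\eta$. The region contains all iterates with $\|\alpha^k-\alpha^*\|_\infty<\min_{\alpha^*_i\ne0}|\alpha^*_i|$.

The number $\kappa=C\Delta^2+2C/c$ is not the condition number of $H_T$, which can grow linearly with $s$, as it does in Example 3.1. In the default setting of [1], features lie in $[-1,1]$, $C=1/4$ and $c=C/100$. We may then take $\kappa=n+200$, and the choice $\eta=1/m$ satisfies $\eta\le1/(4L)$ once $m\ge16n+3200$.

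A bound like (11) is available for the rounded point itself from [15]. Theorem 3.2 attains it at an exact stationary point and bounds the work needed to get there.

### 3.4 Sparsity Level Tuning

The solver NSSVM in [1] adjusts $s$ as it runs. A small adjustment of this kind removes $\kappa$ from our step bound. We treat the number $\tau$ from Algorithm 2 as the price of one support vector.

> **Algorithm 3: Safeguarded Newton method with a tuned level.**
> Run Algorithm 2 with $r=s-2n-2$. If it gives a final answer, return it with $s'=s$. Otherwise, for $k=0,1,\dots$, compute $\bar z=\mathcal N(\alpha^k)$ and apply the first rule that fits.
> 1. If the signs do not agree, obtain $\alpha^{k+1}$ from (7).
> 2. If $\mu\ge\eta\gamma$, return $\bar z$ with $s'=\|\bar\alpha\|_0$.
> 3. If $\gamma^2\ge4L\tau$, set $\alpha^{k+1}=A(\gamma/L,0)$.
> 4. Otherwise set $\alpha^{k+1}=A(0,1)$.

**Theorem 3.3.** Let $s\ge4n+6$ and $0<\eta\le1/(2L)$. After Algorithm 2, Algorithm 3 performs at most $2n+4$ Newton steps, and no iterate has more than $s$ nonzero entries. The output $z^*$ is $\eta$-stationary at a level $s'$ with
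$$s-3n-4\le s'\le s,$$
and it satisfies (11) with $s'$ in place of $s$.

## 4 Conclusion

Exact stationary points of the sparse SVM model, with nearly optimal objective value, can be found in a number of Newton steps that does not depend on $m$ or $s$. These guarantees concern the optimization model (1). They say nothing about test accuracy, and we have not evaluated the algorithms numerically. For nonlinear kernels, it would be useful to replace $n$ by an effective dimension.

## Appendix: Proofs of All Theorems

### Proof of Theorem 2.1

a) Take $m=n=2s$ and $x_i=\Delta e_i/\sqrt2$ (before translation), with $s$ samples of each label. Then $Q^\top Q=\Delta^2I/2$. Let $z$ satisfy (3), with support $S\neq\emptyset$. From $g_S=0$ we get
$$(\Delta^2/2+E_{ii}(\alpha))\,y_i\alpha_i=y_i-b,\qquad i\in S.$$
Since $\langle y,\alpha\rangle=0$, the numbers $y_i-b$ take both signs on $S$. Thus $|b|<1$ and both labels occur in $S$. It follows that
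$$\|\alpha\|_{[s]}\le\min_{i\in S}|\alpha_i|\le\frac{1-|b|}{\Delta^2/2+1/C}.$$
Each label occurs at most $s-1$ times in $S$, so it also occurs outside $S$, where $g_j=y_jb-1$. Hence $\|g(z)\|_\infty\ge1$, and (3) gives $\eta\le1/(\Delta^2/2+1/C)$.

b) We have $h(t)-t\ge-C/2$, with equality only at $t=C$. So $D_s=-sC/2$ if and only if some $S$ with $|S|=s$ satisfies $\sum_Sy_i=0$ and $\sum_Sy_ix_i=0$.

Given integers $a_1,\dots,a_p$, $W$ and $k\in[p]$, place positive samples at $a_1,\dots,a_p$ and $k$ negative samples at $W/k$, and let $s=2k$. Then $D_s=-sC/2$ exactly when $k$ of the $a_i$ sum to $W$. Deciding this is NP-complete. ∎

### A Lemma for Theorem 2.2

**Lemma A.1.** Let $\langle y,\alpha\rangle=0$ and $S\supseteq\operatorname{supp}(\alpha)$. For every $u$,
$$-D(\alpha)\le\tfrac12\|w\|^2+\sum_{i\in S}\ell(t_i(u)).$$
Equality holds if $u=(Q\alpha;b)$ and $g_S(\alpha;b)=0$.

*Proof.* Since $\langle y,\alpha\rangle=0$, we have $\langle\mathbf 1,\alpha\rangle=\langle Q\alpha,w\rangle+\sum_S\alpha_it_i(u)$. Now apply
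$$\langle Q\alpha,w\rangle\le\tfrac12\|Q\alpha\|^2+\tfrac12\|w\|^2,\qquad \alpha_it_i\le h(\alpha_i)+\ell(t_i).$$
These are equalities when $w=Q\alpha$ and $t_i=h'(\alpha_i)$, so (2) gives the last claim. ∎

### Proof of Theorem 2.2

Let $S=\operatorname{supp}(\alpha)$, $u=(Q\alpha;b)$, $t_i=t_i(u)$ and $\gamma=\|g(z)\|_\infty$. By (2), $|t_j|\le\gamma$ for $j\notin S$. By Lemma A.1,
$$-D(\alpha)=\tfrac12\|w\|^2+\sum_{i\in S}\ell(t_i)\ge0.\tag{12}$$
We may assume $D(\alpha')<D(\alpha)$. Put $\rho'=\sigma(\alpha')$ and take any $\rho\in(\sigma(\alpha),\rho')$. Since $V$ is concave and $V(\rho')>V(\sigma(\alpha))$, we have $V(\rho)>-D(\alpha)$.

Let $u^\circ$ minimize $\Phi_\rho$ and write $t_i^\circ=t_i(u^\circ)$. The function $\frac12\|w\|^2+\sum_i\theta_i\ell(t_i(u))$ is convex and differentiable in $u$, and affine in $\theta$. By Danskin's theorem, there is a maximizing $\theta\in\Theta_\rho$ at $u^\circ$ for which its gradient at $u^\circ$ vanishes. Its tangent plane at $u^\circ$ is therefore the constant $V(\rho)$. Evaluating this plane at $u$ yields
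$$V(\rho)=\langle w^\circ,w\rangle-\tfrac12\|w^\circ\|^2+\sum_i\theta_i\pi_i,$$
where
$$\pi_i:=\ell(t_i^\circ)+\ell'(t_i^\circ)(t_i-t_i^\circ)=\ell'(t_i^\circ)\,(t_i-t_i^\circ/2).$$
Convexity gives $\pi_i\le\ell(t_i)$, and hence $\theta_i\pi_i\le\ell(t_i)$. Using this for $i\in S$, together with (12), we obtain
$$-D(\alpha)<V(\rho)\le-D(\alpha)+\sum_{j\notin S}\theta_j\pi_j.$$
So some $j\notin S$ has $\theta_j>0$ and $\pi_j>0$. As $\ell'(t_j^\circ)$ has the sign of $t_j^\circ$, this forces $|t_j^\circ|<2|t_j|\le2\gamma$. Consequently
$$\tau^\circ:=\min\{\ell(t_i^\circ):\theta_i>0\}\le2C\gamma^2.$$

If $\theta_i<1$, then $\ell(t_i^\circ)\le\tau^\circ$, because otherwise shifting weight to $i$ would contradict the maximality of $\theta$. Thus $(\theta'_i-\theta_i)(\ell(t_i^\circ)-\tau^\circ)\le0$ for all $i$ and all $\theta'\in\Theta_{\rho'}$. Summing over $i$ gives
$$V(\rho')\le\Phi_{\rho'}(u^\circ)\le V(\rho)+2C\gamma^2(\rho'-\rho).$$
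Letting $\rho\downarrow\sigma(\alpha)$ proves (5). ∎

### Two Lemmas for Theorems 3.1–3.3

**Lemma A.2.** Let $\alpha\ne0$, $\langle y,\alpha\rangle=0$, $T=\operatorname{supp}(\alpha)$ and $\bar z=\mathcal N(\alpha)$. Then $|T|\ge2$, and the following hold.

a) If $|T|\le s$, $z^*$ satisfies (3), and $\alpha_i\alpha_i^*>0$ on $\operatorname{supp}(\alpha^*)$, then $\bar z=z^*$.

b) If the signs do not agree, then $\langle y,\alpha^+\rangle=0$, $D(\alpha^+)\le D(\alpha)$ and $\|\alpha^+\|_0<|T|$.

c) If the signs agree, then $g_T(\bar z)=0$ and $D(\bar\alpha)\le D(\alpha)$. If also $\gamma>0$, then $\langle y,A(\beta,\chi)\rangle=0$ and
$$D(A(\beta,\chi))\le D(\bar\alpha)-\beta\gamma+\tfrac L2(\beta+\chi\mu)^2.\tag{13}$$

*Proof.* The equality constraint excludes $|T|=1$.

a) We have $\operatorname{supp}(\alpha^*)\subseteq T$ and $E(\alpha)\alpha^*=E(\alpha^*)\alpha^*$. If $\|\alpha^*\|_0=s$, then $T=\operatorname{supp}(\alpha^*)$. Otherwise $g(z^*)=0$. In both cases $g_T(z^*)=0$, so $z^*$ solves (6).

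b) By (6), $\bar\alpha$ minimizes the convex quadratic $\varphi(a):=\frac12\langle a,H(\alpha)a\rangle-\langle\mathbf 1,a\rangle$ over the subspace $\{a:\langle y,a\rangle=0,\ \operatorname{supp}(a)\subseteq T\}$. This subspace contains $\alpha$, and $\zeta\in(0,1]$, so $\varphi(\alpha^+)\le\varphi(\alpha)=D(\alpha)$. By the choice of $\zeta$, no entry changes sign and at least one becomes zero. Hence $D(\alpha^+)=\varphi(\alpha^+)$ and the support shrinks.

c) Here $E(\bar\alpha)=E(\alpha)$. So $g_T(\bar z)=0$ by (6), and $D(\bar\alpha)=\varphi(\bar\alpha)\le D(\alpha)$.

Define a norm by $\|d\|_*^2:=\|Qd\|^2+\|d\|^2/c$. For $p\ne l$ we have $\langle y,v_{pl}\rangle=0$ and $Qv_{pl}=y_p(x_p-x_l)$, so $\|v_{pl}\|_*^2\le L$. Thus $d:=A(\beta,\chi)-\bar\alpha$ satisfies
$$\langle y,d\rangle=0,\qquad\langle\nabla D(\bar\alpha),d\rangle=\langle g(\bar z),d\rangle=-\beta\gamma,\qquad\|d\|_*\le\sqrt L(\beta+\chi\mu).$$
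Since $h'$ is $(1/c)$-Lipschitz, $D(\bar\alpha+d)\le D(\bar\alpha)+\langle\nabla D(\bar\alpha),d\rangle+\frac12\|d\|_*^2$. This gives (13). ∎

**Lemma A.3.** Let $\Gamma:=3C(mn\kappa)^3$. A round with accuracy $\nu$ yields
$$\langle y,\alpha^0\rangle=0,\quad\|\alpha^0\|_0\le r+n+1,\quad\Phi_r(\bar u)\le V(r)+\nu\Gamma,\quad D(\alpha^0)+\Phi_r(\bar u)\le\nu\Gamma.$$

*Proof.* On $\mathcal B$ we have $\|w\|^2\le2mnC$. Since $\|x_i\|\le\Delta$ and $mn\kappa\ge4$,
$$|t_i(u)|\le1+\sqrt{2mn\kappa}+m\kappa/2\le2mn\kappa.$$
Hence $\Phi_r\le\Gamma$ on $\mathcal B$. Define the convex functions
$$f_a(u):=\tfrac12\|w\|^2+\sum_i\big(a_it_i(u)-h(a_i)\big),\qquad M:=\max_{a\in\mathcal A}f_a.$$
Each $a\in\mathcal A$ has at most $r$ nonzero entries, and $0\in\mathcal A$. Therefore $0\le M\le\Phi_r$. Moreover, $f_{a^k}(u^k)=\Phi_r(u^k)$ and $\nabla f_{a^k}(u^k)=p^k$.

Since $x_1=0$, the vectors $\pm ce_1$ give $M(u)\ge\frac12\|w\|^2+c|b|-3c/2$. Outside $\mathcal B$ this exceeds $mC-3C/2$, while $M(0)\le rC/2\le mC-3C/2$. So the global minimum $M_*$ of $M$ is attained at some $\tilde u\in\mathcal B$. Clearly $M_*\le V(r)$. We claim that
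$$\Phi_r(\bar u)\le M_*+\nu\Gamma.\tag{14}$$
If some $p^k=0$, then $M\ge f_{a^k}\ge\Phi_r(u^k)$ everywhere, and (14) follows. Otherwise, the set $(1-\nu)\tilde u+\nu\mathcal B\subseteq\mathcal B$ has volume $\nu^{n+1}\operatorname{vol}\mathcal B$. By Fact 3.1 it contains a point $v$ with $\langle p^k,v-u^k\rangle>0$ for some $k$. Convexity then gives
$$\Phi_r(\bar u)\le f_{a^k}(u^k)\le f_{a^k}(v)\le M(v)\le(1-\nu)M_*+\nu\Gamma,$$
which proves (14).

By convex duality, $M_*=\max_\lambda\inf_u\sum_a\lambda_af_a(u)$, where $\lambda$ ranges over the simplex. The inner infimum is $-\infty$ unless $\langle y,a^\lambda\rangle=0$, and in that case it is attained at $w=Qa^\lambda$. Hence (9) has optimal value $-M_*$.

Jensen's inequality gives $\theta_ih(\xi_i)\le\sum_a\lambda_ah(a_i)$. So the output of R2 satisfies $\theta\in[0,1]^m$, $\langle\mathbf 1,\theta\rangle\le r$, $\sum_i\theta_i\xi_iy_i=0$ and
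$$\tfrac12\Big\|\sum_i\theta_i\xi_iy_ix_i\Big\|^2+\sum_i\theta_i\big(h(\xi_i)-\xi_i\big)\le-M_*.$$
Part R3 keeps $\sum_i\theta_iq_i$ fixed and preserves all of these relations. Since $h(\theta_i\xi_i)=\theta_i^2h(\xi_i)\le\theta_ih(\xi_i)$, we get $D(\alpha^0)\le-M_*$ and $\langle y,\alpha^0\rangle=0$.

If the final $\theta$ has no fractional entry, then $\|\alpha^0\|_0\le r$. Otherwise at most $r-1$ entries equal $1$ and at most $n+2$ are fractional, so $\|\alpha^0\|_0\le r+n+1$. The two remaining inequalities follow from (14). ∎

### Proof of Theorem 3.1

Consider a round with $\varepsilon:=\nu\Gamma<\delta^2/(2C(m+1))$. We show that the algorithm stops in this round.

**Case i)** $\|\hat\alpha\|_0>r$. Let $\hat u=(Q\hat\alpha;\hat b)$. By (2), $\ell(t_i(\hat u))=h(\hat\alpha_i)\ge\hat\alpha_i^2/(2C)$. As $r+1\le s$, at least $r+1$ of these losses are at least $\delta^2/(2C)$. Lemma A.1 gives
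$$V(r)\le\Phi_r(\hat u)\le\Phi_m(\hat u)-\frac{\delta^2}{2C}=-D(\hat\alpha)-\frac{\delta^2}{2C}\le\Phi_m(\bar u)-\frac{\delta^2}{2C}.$$
With Lemma A.3, it follows that
$$m\tau\ge\Phi_m(\bar u)-\Phi_r(\bar u)\ge\frac{\delta^2}{2C}-\varepsilon>m\varepsilon.$$
Hence $D(\alpha^0)+\Phi_r(\bar u)\le\varepsilon<\tau$, and line 2 stops the algorithm.

**Case ii)** $\|\hat\alpha\|_0\le r$. Lemma A.1 gives $\Phi_r(\bar u)\ge-D(\hat\alpha)$, so $D(\alpha^0)-D(\hat\alpha)\le\varepsilon$. By strong convexity, $\|\alpha^0-\hat\alpha\|^2\le2C\varepsilon<\delta^2$. In this case $\delta$ is the smallest nonzero magnitude in $\hat\alpha$, so $\alpha^0_i\hat\alpha_i>0$ on $\operatorname{supp}(\hat\alpha)$. Lemma A.2 a) gives $\mathcal N(\alpha^0)=\hat z$. Thus line 3 stops the algorithm if line 2 does not.

The value $\ln(1/\nu)$ starts at $\ln(n+1)$, doubles in each round, and is $O(\Lambda)$ in the last one. This gives the bounds on rounds and queries.

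A point returned in line 3 lies on the hyperplane and has $g=0$, so it is $\hat z$. It has at most $r+n+1\le s$ nonzero entries, so it solves (1) and satisfies (3).

Finally, suppose (10) holds. If $\tau=0$, then $\Phi_r(\bar u)=\Phi_m(\bar u)\ge-D(\alpha^0)$, contradicting (10). So $\tau>0$. Moreover,
$$-D(\alpha^0)>\Phi_r(\bar u)-\tau=\Phi_{r-1}(\bar u)\ge V(r-1)\ge0,$$
which gives $D(\alpha^0)<0$ and $\sigma(\alpha^0)>r-1$. The other claims are in Lemma A.3. ∎

### Proof of Theorem 3.2

a) This is Lemma A.2 a) combined with rule 1.

b) Suppose that $\alpha^k$ is feasible with $D(\alpha^k)<0$, so that Lemma A.2 applies. Rule 2 keeps feasibility, does not increase $D$, and shrinks the support.

In rules 3 and 4 the signs agree, so only the last condition in (3) can fail. Hence $\gamma>0$, and in rule 4 also $\mu<\eta\gamma<\gamma/L$. Both rules keep feasibility and enlarge the support by at most one. Both use $\beta=\gamma/L-\chi\mu$, so (13) gives
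$$D(\bar\alpha)-D(\alpha^{k+1})\ge\frac{\gamma^2}{2L}-\chi\mu\gamma\ge\frac{1-2\eta L}{2L}\,\gamma^2.$$
Apply Theorem 2.2 to $\bar z$ and $\alpha^{k+1}$, cancel $\gamma^2$, and use $D(\bar\alpha)\le D(\alpha^k)$. This yields
$$\sigma(\alpha^{k+1})\ge\sigma(\alpha^k)+\frac{1-2\eta L}{4\kappa}.$$
By induction, all iterates are feasible with $D<0$, and $\sigma$ never decreases.

Suppose the first $K$ iterations do not return, and that $K_1$ of them use rule 2 and $K_2$ use rule 3 or 4. Then
$$\sigma(\alpha^0)+K_2\frac{1-2\eta L}{4\kappa}\le\sigma(\alpha^K)\le\|\alpha^K\|_0\le\min\{s,\ s-K_1+K_2\}.$$
Therefore
$$K_2\le\frac{4\kappa\,(s-\sigma(\alpha^0))}{1-2\eta L},\qquad K_1\le s-\sigma(\alpha^0)+K_2.$$
Adding the final iteration gives the stated bound.

In the final iteration, let $T=\operatorname{supp}(\alpha^k)\supseteq\operatorname{supp}(\alpha^*)$. As in Lemma A.2 a), condition (3) implies $g_T(z^*)=0$. Convexity then gives $D(\alpha^*)\le D(\alpha^k)\le D(\alpha^0)$.

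c) If $s\le n+1$, use $\sigma(\alpha^0)\ge0$. Otherwise run Algorithm 2 with $r=s-n-1$. If it returns $\hat z$, no further step is needed, and (11) holds because $D(\hat\alpha)=D_m\le0$.

In the remaining case, Theorem 3.1 shows that $\alpha^0$ is feasible and $\sigma(\alpha^0)>s-n-2$. Since $V$ is concave and $V(0)=0$,
$$-D(\alpha^*)\ge V(s-n-2)\ge\Big(1-\frac{n+2}{s}\Big)V(s).\tag{15}$$
By (4), $V(k)\ge-D_k$ for every integer $k\in[0,m]$. This proves (11). ∎

### Proof of Theorem 3.3

If Algorithm 2 returns $\hat z$, all claims hold with $s'=s$. Otherwise (10) holds and $\tau>0$. The concave function $\rho\mapsto\Phi_\rho(\bar u)$ has slope $\tau$ on $[r-1,r]$. Hence
$$V(\rho)\le\Phi_\rho(\bar u)\le\Phi_r(\bar u)+\tau(\rho-r),\qquad\rho\in[0,m].\tag{16}$$
By (4) and (16), the function
$$\Psi(\alpha):=D(\alpha)+\Phi_r(\bar u)+\tau(\|\alpha\|_0-r)$$
is nonnegative on the hyperplane $\langle y,\alpha\rangle=0$. Put $\omega:=\|\alpha^0\|_0-r\le n+1$. Then (10) gives $0\le\Psi(\alpha^0)<(\omega+1)\tau$, and in particular $\omega\ge0$.

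Consider an iteration with $\alpha^k\ne0$ that does not return, and let $d_k:=\|\alpha^{k+1}\|_0-\|\alpha^k\|_0$. In rules 3 and 4 we have $0<\mu<\eta\gamma$, so (8) is well defined. Lemma A.2 gives the following.

- In rule 1, $d_k\le-1$ and $D$ does not increase.
- In rule 3, $d_k\in\{0,1\}$ and $D$ decreases by at least $\gamma^2/(2L)\ge2\tau$.
- In rule 4, $d_k\le-1$ and $D$ increases by at most $L\mu^2/2\le L\eta^2\gamma^2/2\le2L^2\eta^2\tau\le\tau/2$.

In all three cases,
$$\Psi(\alpha^k)-\Psi(\alpha^{k+1})\ge\frac\tau2\max\{1,\,-d_k,\,2d_k\}.$$
Sum this over the first $K$ iterations. The total decrease is less than $(\omega+1)\tau$, and $K$ and the $d_k$ are integers. Therefore
$$K\le2\omega+1,\qquad-(2\omega+1)\le\|\alpha^K\|_0-\|\alpha^0\|_0\le\omega.$$
Since $\|\alpha^0\|_0=r+\omega$ and $r=s-2n-2$, we obtain
$$s-3n-4\le r-\omega-1\le\|\alpha^K\|_0\le r+2\omega\le s.$$
The left-hand side is at least $n+2$. By induction, no iterate is zero and every iteration is well defined. At most $2n+3$ iterations fail to return, so there are at most $2n+4$ Newton steps.

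When rule 2 applies, $g(z^*)$ vanishes on the support of $\alpha^*$, and $\|\alpha^*\|_{[s']}=\mu\ge\eta\gamma$. This is (3) at level $s'$.

The point $\alpha^*$ has the same support as the last iterate and no larger objective value. Hence $\Psi(\alpha^*)<(n+2)\tau$. Since $s'\ge n+2$, inequality (16) gives
$$-D(\alpha^*)>\Phi_r(\bar u)+\tau(s'-n-2-r)\ge V(s'-n-2).$$
As in (15), this proves (11) at level $s'$. ∎
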